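# How Unknown Must the Cache Be? Cache States and Cache Leakage in Private Information Retrieval with Uncoded Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round private information retrieval (PIR) of one of $K$ messages from $N\ge2$ replicated, non-colluding databases by a user who has secretly prefetched an uncoded fraction $r$ of every message. Wei, Banawan and Ulukus showed that this secrecy lowers the download cost. We ask how large the secret must be, and how much of it a retrieval must give away. We measure the first by the number $J$ of possible caches. We measure the second by the leakage, which is the mutual information between the cached positions and one query under a uniform demand.

We give a scheme with $J=K$, zero leakage and normalized download cost $\frac{N(1-r)}{N-1+r}$. Our main result is that, as $K\to\infty$, this cost is optimal among all schemes with bounded leakage, linear or not. If $r\ge 1/\sqrt{3N}$, it is also asymptotically optimal among all schemes with $J=O(K)$, whatever their leakage. For such $r$, the optimal cost tends to $\frac{N(1-r)}{N-1}$ when $J=o(K)$ and to $\frac{N(1-r)}{N-1+r}$ when $K\le J=O(K)$, while $K^{O(\log\log K)}$ caches suffice for the cost $1-r$ of non-private retrieval. At $r=\frac1{N+1}$, the least number of caches in a zero-error scheme of cost exactly $1-r$ is $(N+1)^{K-1}$.

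## 1 Introduction

In private information retrieval (PIR), introduced by Chor et al. [1], a user retrieves one of $K$ messages from $N$ databases while hiding its index from each of them. For long messages, Sun and Jafar [2] found that the least download per message bit is $1+\frac1N+\dots+\frac1{N^{K-1}}$.

Tandon [3] gave the user a cache that holds a fraction $r$ of the library. He showed that a cache known to the databases only multiplies the cost by $1-r$, so that the cost tends to $\frac{N(1-r)}{N-1}$ as $K\to\infty$. Wei, Banawan and Ulukus [4] considered an uncoded cache that the databases do not know. Their scheme has cost $1-r$ for $r\ge\frac1{N+1}$. For smaller $r$, it asymptotically achieves
$$
\frac{N(1-r)}{N-1}\cdot\frac{1}{1+\frac r{N-1}}\cdot(1-r). \tag{1}
$$
They call the product of the last two factors the *unawareness gain*.

Related models include prefetching from the databases themselves, so that each knows part of the cache [5], and side information whose identity is hidden jointly with the demand [6, 7, 8]. The closest work to ours, after [4], is that of Gholami et al. [9] on coded caching with private caches. They introduce a notion of cache leakage and study two-server PIR in which the demand is uniform and the two queries are independent. From the Maddah-Ali–Niesen scheme [10] they obtain an order-optimal PIR scheme of this kind. If one of their servers is regarded as the cache, their condition is zero leakage to a single database.

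In [3], the databases face one possible cache. In [4], they face a random subset of every message, and the queries may disclose much of it. This raises two questions. How many possible caches does the unawareness gain need? Can the user collect the gain without disclosing the cache? The first question arises, for example, when the databases know the caches of $J$ users but do not know which user is querying. To our knowledge, neither question has been studied for the model of [4].

In this paper, we show that the two factors of the unawareness gain have different prices. The first factor is obtained with $K$ possible caches and no leakage, whereas $o(K)$ caches give no asymptotic gain. As $K\to\infty$, no part of the second factor can be obtained with bounded leakage. If $r\ge1/\sqrt{3N}$, no part of it can be obtained with $O(K)$ caches either. For every $r>\frac1{N+1}$, however, quasi-polynomially many caches remove the cost of privacy altogether.

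These regimes parallel the theory of graphs that decompose into induced matchings of linear size. Ruzsa and Szemerédi [13] showed that such a graph cannot have linearly many of these matchings. Fischer et al. [14] constructed graphs whose size is quasi-polynomial in the number of matchings. Fox, Huang and Sudakov [15] showed that the size becomes exponential at a critical density. The theorem of [13] was used in [16] to bound the subpacketization of placement delivery arrays. Our converse must handle arbitrary answer functions, so we combine a regularity lemma directly with entropy inequalities.

## 2 System Model

Fix $N\ge2$, $K\ge2$ and $0<r<1$, and write $\bar r=1-r$. Logarithms are binary. Each database stores independent uniform messages $W_1,\dots,W_K\in\{0,1\}^L$. Let $\Omega_k$ be the set of bit positions of $W_k$, and let $\Omega$ be the disjoint union of these sets. For $B\subseteq\Omega$, let $W_B$ denote the bits in positions $B$.

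The user draws a set $\mathbb H\subseteq\Omega$ with $|\mathbb H\cap\Omega_k|\le rL$ for all $k$, and caches $Z=W_{\mathbb H}$. The law $\mu$ of $\mathbb H$ is public and is part of the design. The sets in its support are called *states*.

The demand $\theta$ is uniform on $[K]$ and independent of $\mathbb H$. The user generates discrete queries $Q_1,\dots,Q_N$ from $\theta$, $\mathbb H$ and unlimited private randomness. As in [4], the tuple $\mathcal T=(\theta,\mathbb H,Q_{1:N})$ is independent of the messages. Database $n$ returns an arbitrary function $A_n$ of $Q_n$ and the messages. The privacy and reliability constraints are
$$
I(\theta;Q_n)=0\quad(n\in[N]),\qquad H(W_\theta\mid Z,A_{1:N},\mathcal T)=o(L).
$$
A scheme is *zero-error* if the last entropy is zero.

The download is $D=\sum_nH(A_n\mid Q_n)$. This is at most the quantity $\sum_nH(A_n)$ used in [4], and our schemes have answers of fixed length. Our results therefore hold under either convention.

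The *leakage* of a scheme is $\max_nI(\mathbb H;Q_n)$. Zero leakage means that each query is independent of the demand and, separately, of the cache. This is weaker than hiding the pair jointly.

Let $D^{\rm st}_K(r,J)$ be the infimum of the values of $D/L$ achievable as $L\to\infty$ with at most $J$ states and arbitrary leakage. Let $D^{\rm lk}_K(r,\Lambda)$ be the corresponding infimum with leakage at most $\Lambda$ bits and any number of states. Both are at least $1-r$.

## 3 Main Results and Discussions

Define
$$
D_\circ(r)=\frac{N(1-r)}{N-1+r},
$$
which is (1) without its last factor. Our first result is that $K$ states achieve this cost without leakage.

**Theorem 1 (Outer bound).** *For every $K$ and every rational $r$, there is a zero-error scheme with $K$ states, zero leakage and $D/L=D_\circ(r)$. Hence, for all $r$, both $D^{\rm st}_K(r,K)$ and $D^{\rm lk}_K(r,0)$ are at most $D_\circ(r)$.*

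The proof is in Section 4.2. Our second result gives converse bounds for every $K$.

**Theorem 2 (Inner bounds).** *For all $K$, $J$ and $r$,*
$$
D^{\rm st}_K(r,J)\ge\frac{N(1-r)}{N-1+J/K},\qquad
D^{\rm lk}_K(r,0)\ge\frac{N(1-r)}{N-1+r+1/K}.
$$

The proof is in Section 5.1. Theorems 1 and 2 determine the zero-leakage cost within a factor $1+\frac1K$. One might expect a few bits of leakage, or a few times more states, to give a further gain. Our main theorem shows that asymptotically they do not.

**Theorem 3 (Optimal asymptotic tradeoff).**

*(a) For every $r$ and every fixed $0\le\Lambda<\infty$,*
$$\lim_{K\to\infty}D^{\rm lk}_K(r,\Lambda)=D_\circ(r).$$

*(b) For every $r\ge1/\sqrt{3N}$ and every fixed $\gamma\ge1$,*
$$\lim_{K\to\infty}D^{\rm st}_K(r,\gamma K)=D_\circ(r).$$

The proof is in Sections 5.2 and 5.3. Our last theorem concerns the number of states needed to make privacy free.

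**Theorem 4 (Retrieval at cost $1-r$).**

*(a) If $r>\frac1{N+1}$, there is $C=C(N,r)$ such that $D^{\rm st}_K(r,K^{C\log\log K})=1-r$ for all $K\ge4$.*

*(b) If $r=\frac1{N+1}$, the least number of states in a zero-error scheme with $D=(1-r)L$ is $(N+1)^{K-1}$. Every such scheme leaks at least $(K-1)\log(N+1)-\log K$ bits.*

The schemes are in Section 4.3, and the converse is in Section 5.4. Since $1/\sqrt{3N}>\frac1{N+1}$, Theorems 2–4 and the one-state scheme of [3] give the following corollary.

**Corollary 1 (Three regimes).** *For $r\ge1/\sqrt{3N}$,*
$$
\lim_{K\to\infty}D^{\rm st}_K(r,J_K)=
\begin{cases}
\dfrac{N(1-r)}{N-1},&1\le J_K=o(K),\\[2mm]
\dfrac{N(1-r)}{N-1+r},&K\le J_K=O(K),\\[2mm]
1-r,&J_K\ge K^{C\log\log K}.
\end{cases}
$$

For example, when $N=2$ and $r=\frac12$, the three costs are $1$, $\frac23$ and $\frac12$. The next corollary shows that a slowly growing leakage beats $D_\circ$ at every caching ratio.

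**Corollary 2.** *For every $r$, there are schemes with $K^{O(\log\log K)}$ states, and hence with leakage $O(\log K\log\log K)$, whose cost is below $D_\circ(r)$ by a positive constant independent of $K$.*

**Proof:** For $r>\frac1{N+1}$, use Theorem 4(a). Otherwise take $r'>\frac1{N+1}$. Apply Theorem 4(a) with ratio $r'$ to a fraction $r/r'$ of each message, and apply the scheme of [2] to the rest. The cost is at most $\frac r{r'}(1-r')+(1-\frac r{r'})\frac N{N-1}$. As $r'\downarrow\frac1{N+1}$, this tends to $\frac{N(1-2r)}{N-1}$. The limit is less than $D_\circ(r)$, because
$$(1-r)(N-1)-(1-2r)(N-1+r)=r(N-2+2r)>0.\qquad\blacksquare$$

## 4 Achievability Proof

The scheme of Theorem 1 treats the $K$ states as virtual users of the decentralized placement of [11]. A cyclic shift assigns one message to each virtual user, as in the demand-private caching schemes discussed in [9]. We combine this with the $N$-ary queries of [12]. As a result, a sum that the user cannot decode from its cache still yields $N-1$ desired packets.

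### 4.1 Motivating Example: $K=2$, $N=2$, $r=\frac12$

Let $L=12$. Split $W_k$ into four subfiles indexed by $T\subseteq\{1,2\}$, each with three bits $U_{k,T},V^0_{k,T},V^1_{k,T}$. State $j$ caches the subfiles with $j\in T$.

A query consists of a pairing of states with messages and a vector $y\in\{0,1\}^2$. When state $k$ is paired with message $k$, the answer is as follows.

| Row | Answer bit |
|---|---|
| $\emptyset$ | $y_1U_{1,\emptyset}+y_2U_{2,\emptyset}$ |
| $\{1\}$ | $V^{y_1}_{1,\emptyset}+y_2U_{2,\{1\}}$ |
| $\{2\}$ | $y_1U_{1,\{2\}}+V^{y_2}_{2,\emptyset}$ |
| $\{1,2\}$ | $V^{y_1}_{1,\{2\}}+V^{y_2}_{2,\{1\}}$ |

A user in state $1$ who wants $W_1$ sends this pairing to both databases, with uniform vectors that differ only in $y_1$. In rows $\{1\}$ and $\{1,2\}$ the interference is cached, so the user obtains four desired bits. In the other two rows it subtracts the two answers and obtains two more. Thus $D/L=\frac8{12}=D_\circ(\frac12)$.

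### 4.2 Achievable Scheme with $K$ States

Index both messages and states by $\mathbb Z_K$. For $T\subseteq\mathbb Z_K$, let $\pi(T)=r^{|T|}\bar r^{K-|T|}$. Let $\kappa=\bar rL/(N-1+r)$, and choose $L$ so that all lengths below are integers.

1. *Splitting.* Split $W_k$ into subfiles $W_{k,T}$ of $\pi(T)L$ bits. Split $W_{k,T}$ into $N-1$ packets $U^1_{k,T},\dots,U^{N-1}_{k,T}$ of $\kappa\pi(T)$ bits each and $N$ packets $V^0_{k,T},\dots,V^{N-1}_{k,T}$ of $\kappa\pi(T)r/\bar r$ bits each. The lengths add up because $(N-1)\bar r+Nr=N-1+r$. Set $U^0_{k,T}=0$.

2. *Prefetching.* Draw $j\in\mathbb Z_K$ uniformly and cache every $W_{k,T}$ with $j\in T$. This is $rL$ bits per message.

3. *Queries.* Draw $v\in\mathbb Z_N^K$ uniformly, and let $e_\theta$ be the $\theta$th unit vector. Send $Q_n=(j-\theta,\;v+ne_\theta)$ to database $n$.

4. *Answers.* On query $(\sigma,y)$, return for every $T\subseteq\mathbb Z_K$ the bitwise sum
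$$
\sum_{k:\,\sigma+k\notin T}U^{y_k}_{k,T}+\sum_{k:\,\sigma+k\in T}V^{y_k}_{k,T\setminus\{\sigma+k\}}.
$$
Every term has $\kappa\pi(T)$ bits.

**Decodability.** We have $\sigma+k=j$ exactly when $k=\theta$. If $j\in T$, every term with $k\ne\theta$ is cached, so the user obtains all $N$ packets $V^i_{\theta,T\setminus\{j\}}$. If $j\notin T$, the $N$ answers differ only in the term $U^{y_\theta}_{\theta,T}$, which is zero at one database. Subtraction gives all packets $U^i_{\theta,T}$. Thus the user recovers every uncached subfile of $W_\theta$.

**Privacy and leakage.** The query $Q_n$ is uniform on $\mathbb Z_K\times\mathbb Z_N^K$ given $\theta$, and also given $j$.

**Download cost.** We have $D=N\kappa\sum_T\pi(T)=LD_\circ(r)$. Approximating an irrational $r$ from below completes the proof of Theorem 1. ∎

### 4.3 Achievable Schemes with Cost $1-r$

The schemes below use short messages. Replacing each bit by a block gives arbitrarily long messages with the same number of states.

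For Theorem 4(b), let $L=N+1$. Draw $v$ uniformly among the vectors of $\mathbb Z_{N+1}^K$ whose coordinates sum to zero, and cache the bits $W_k(v_k)$. Database $n$ receives $y=v+ne_\theta$ and returns $\sum_kW_k(y_k)$. For every $\theta$, this query is uniform among the vectors with sum $n$. The $N$ answers give the $N$ missing bits. This is the last non-degenerate corner point of [4] with the indexing of [12], and it has $(N+1)^{K-1}$ states.

For Theorem 4(a), we replace the unit vectors by indicator vectors of nearly disjoint sets. This idea comes from the graphs of [14]. Choose an integer $a\ge N+1$ so large that
$$
r_a=\frac{a+N+1}{(N+1)(a+1)}\le r .
$$
Put $\lambda=\lceil\log K\rceil$, $\tau=a\lambda$, $\nu=(N+1)\lambda$ and $L=(N+1)\tau+\nu$.

The fraction of words in $[6a]^\tau$ that agree with a given word in at least $\lambda$ places is at most
$$\binom\tau\lambda(6a)^{-\lambda}\le(e/6)^\lambda<1/K.$$
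We can therefore greedily choose $K$ words, any two of which agree in fewer than $\lambda$ places. Their graphs $S_1,\dots,S_K\subseteq I=[\tau]\times[6a]$ have size $\tau$ and pairwise intersections smaller than $\lambda$. Fix subsets $S'_k\subseteq S_k$ of size $\nu$.

Index the bits of each message by $\mathbb Z_L$. For $v\in\mathbb Z_L^I$, let $\psi_k(v)=\sum_{i\in S_k}v_i$.

1. *Prefetching.* Draw $v\in\mathbb Z_L^I$ uniformly. Cache $W_k(\psi_k(v)+u)$ for all $k$ and $0\le u<\tau+\nu$. The caching ratio is $r_a$.

2. *Queries.* Send $y=v+n\mathbf 1_{S_\theta}+\mathbf 1_{S'_\theta}$ to database $n\in[N]$. This vector is uniform for every $\theta$, so the scheme is private.

3. *Answers.* Return $\sum_kW_k(\psi_k(y)+u)$ for $0\le u<\tau$.

For $k\ne\theta$, the offset $\psi_k(y)-\psi_k(v)$ lies in $[0,\nu]$, so all interference is cached. For $k=\theta$, the offset is $n\tau+\nu$. The $N$ answers therefore give the bits of $W_\theta$ at offsets $[\tau+\nu,L)$, which are exactly the missing bits. The cost is $1-r_a$.

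Appending a fully cached segment to each message raises the ratio to $r$ and lowers the cost to $1-r$, in the limit if $r$ is irrational. The logarithm of the number of states is at most $6a^2\lambda\log L=O(\log K\log\log K)$. ∎

## 5 Converse Proof

A *polymatroid* is a monotone submodular set function that vanishes on the empty set. We use the following consequence of submodularity [19]. Order a set $G$, and let $x_b\ge0$ be the increase of a polymatroid $h$ when $b$ is added to its predecessors. Then
$$
h(B)\ge\sum_{b\in B}x_b\quad\text{for all }B\subseteq G,\ \text{with equality for initial segments}. \tag{2}
$$

For the realized query $Q_n=q$, define
$$
h_n(B)=H(A_n\mid W_{\Omega\setminus B},Q_n=q),\qquad a_n=h_n(\Omega).
$$
These are functions of $Q_n$, and $D=\sum_n\mathbb Ea_n$. The function $h_n$ is monotone and vanishes on $\emptyset$. It is submodular because $h_n(B)=H(A_n,W_{\Omega\setminus B}\mid Q_n=q)-|\Omega\setminus B|$.

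Let $\delta$ be the entropy of $W_\theta$ given $Z$, $A_{1:N}$ and the realized value of $\mathcal T$. Then $\mathbb E\delta=o(L)$. Set operations below are read from left to right.

### 5.1 Bounds for Every $K$

The first lemma is a bit-level form of the interference bounds in [2, 4].

**Lemma 1 (Interference bound).** *For every realization of $\mathcal T$, every $B\subseteq\Omega$ and every $m\in[N]$,*
$$
|B\cap\Omega_\theta\setminus\mathbb H|\le\sum_nh_n(B\setminus\mathbb H)-h_m(B\setminus\mathbb H\setminus\Omega_\theta)+\delta .
$$

**Proof:** Condition on the realization, which leaves the messages uniform. Let $B'=B\setminus\mathbb H$. Then
$$
\sum_nh_n(B')\ge H(A_{1:N}\mid W_{\Omega\setminus B'})
=I(A_{1:N};W_\theta\mid W_{\Omega\setminus B'})+H(A_{1:N}\mid W_{\Omega\setminus B'},W_\theta).
$$
Since $W_{\Omega\setminus B'}$ includes $Z$, the first term is at least $|B'\cap\Omega_\theta|-\delta$. The second is at least $h_m(B'\setminus\Omega_\theta)$. ∎

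Put $\Delta_m=h_m(\Omega\setminus\mathbb H)-h_m(\Omega\setminus\mathbb H\setminus\Omega_\theta)\ge0$. Taking $B=\Omega$ gives
$$
|\Omega_\theta\setminus\mathbb H|\le\sum_{n\ne m}a_n+\Delta_m+\delta. \tag{3}
$$

**Lemma 2 (Few states).** *For each value $q$ of $Q_m$, let $\mathcal S(q)$ be a set of at most $J'$ states. Then*
$$\mathbb E\big[\Delta_m\mathbf 1\{\mathbb H\in\mathcal S(Q_m)\}\big]\le\frac{J'}K\,\mathbb Ea_m.$$

**Proof:** Fix $q$ and a state $j$. By (2) with $G=\Omega\setminus j$,
$$\sum_k\big[h_m(G)-h_m(G\setminus\Omega_k)\big]\le h_m(G)\le a_m.$$
By privacy, $\Pr(\theta=k,\mathbb H=j\mid Q_m=q)\le1/K$. Each state therefore contributes at most $a_m/K$ to the conditional expectation. ∎

**Proof of Theorem 2:** Averaging (3) over $m$ and applying Lemma 2 gives
$$\bar rL\le\Big(1-\frac1N+\frac J{KN}\Big)D+o(L).$$
This is the first bound.

For the second bound, order $\Omega$ by increasing $p_b=\Pr(b\in\mathbb H)$. Let $x_{n,b}$ be the increments of $h_n$ in this order. By privacy and zero leakage, $\Pr(b\in\mathbb H\cup\Omega_\theta\mid Q_n)\le p_b+1/K$. Average Lemma 1 over $m$, use (2), and take expectations. For every initial segment $B$, this gives
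$$
\frac1K\sum_{b\in B}(1-p_b)\le\sum_{b\in B}\frac{N-1+p_b+1/K}{N}\sum_n\mathbb Ex_{n,b}+\mathbb E\delta .
$$
The weights $N/(N-1+p_b+1/K)$ are nonincreasing along the order and are at most $2$. They are therefore a nonnegative combination of indicators of initial segments, with total coefficient at most $2$. The same combination of the inequalities yields
$$
\frac1K\sum_{b\in\Omega}\frac{N(1-p_b)}{N-1+p_b+1/K}\le D+2\mathbb E\delta .
$$
The summand is convex and decreasing in $p_b$, and the average of the $p_b$ is at most $r$. Jensen's inequality completes the proof. ∎

### 5.2 Three Lemmas for the Asymptotic Converse

With positive leakage, a query can change the probability that a bit is cached, and the answer can concentrate on the bits where it does. We first partition the states into boundedly many cells, within which this effect is small for most bits. We then truncate $h_n$ so that it cannot concentrate on the remaining bits.

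Let $f_b(j)=\mathbf 1\{b\in j\}$. For a partition $\mathcal P$ of the states, let $f_b^{\mathcal P}$ be the conditional expectation of $f_b$ under $\mu$, given the cell. Write $\operatorname{avg}_b$ for the average over $\Omega$. The next lemma is the standard iteration of weak regularity [17, 18], in the form that we need.

**Lemma 3 (Regularity).** *Let $\xi>0$, and let $\varepsilon(\cdot)$ be positive and nonincreasing. There is $M_0$, depending only on $\xi$ and $\varepsilon$, with the following property. For all $K$, $L$ and $\mu$, there are a partition $\mathcal P$ with $M\le M_0$ cells and a refinement $\mathcal P'$ such that*
$$
\operatorname{avg}_b\mathbb E_\mu\big|f_b^{\mathcal P'}-f_b^{\mathcal P}\big|\le\xi, \tag{4}
$$
$$
\operatorname{avg}_b\big|\mathbb E_\mu[(f_b-f_b^{\mathcal P'})\varphi]\big|\le\varepsilon(M)\quad\text{for every function }\varphi\text{ from the states to }[0,1]. \tag{5}
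$$

**Proof:** The *energy* of a partition $\mathcal P$ is $\operatorname{avg}_b\mathbb E_\mu(f_b^{\mathcal P})^2\in[0,1]$. By orthogonality, a refinement increases the energy by the mean square change of the conditional expectations.

Given $\mathcal P$ with $M$ cells, start from $\mathcal P'=\mathcal P$. If (5) fails, then by convexity it fails for the indicator of a set. Split every cell of $\mathcal P'$ by that set. By Cauchy–Schwarz, the energy increases by more than $\varepsilon(M)^2$. After at most $\varepsilon(M)^{-2}$ splits, (5) holds, and $\mathcal P'$ has at most $M2^{\varepsilon(M)^{-2}}$ cells.

If (4) now fails, the energy of $\mathcal P'$ exceeds that of $\mathcal P$ by more than $\xi^2$. In that case replace $\mathcal P$ by $\mathcal P'$ and repeat. Starting from the trivial partition, there are at most $\xi^{-2}$ such replacements. ∎

For $t>0$, define
$$
g_n(B)=\min_{X\subseteq B}\Big[h_n(B\setminus X)+\frac{|X|}t\Big].
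$$
Fix a minimizer $X_n(B)$ that depends only on $Q_n$ and $B$.

**Lemma 4 (Truncated interference bound).** *The function $g_n$ is a polymatroid with $g_n\le h_n$ and increments at most $1/t$. Also $|X_n(B)|\le ta_n$. For every realization of $\mathcal T$, every $B$ and every $m$,*
$$
|B\cap\Omega_\theta\setminus\mathbb H|\le\sum_ng_n(B)-g_m(B\setminus\mathbb H)+\sum_n|X_n(B)\cap\Omega_\theta|+\frac Lt+\delta. \tag{6}
$$

**Proof:** Since $h_n$ is monotone, $g_n(B)=\min_{Y\subseteq\Omega}[h_n(Y)+|B\setminus Y|/t]$. This gives monotonicity, the bound on the increments and $g_n\le h_n$. Submodularity follows from that of $h_n$ and from
$$
|B\setminus Y|+|B'\setminus Y'|\ge|(B\cup B')\setminus(Y\cup Y')|+|(B\cap B')\setminus(Y\cap Y')| .
$$
Moreover, $|X_n(B)|/t\le g_n(B)\le a_n$.

Let $X=\bigcup_nX_n(B)$, and apply Lemma 1 to $B\setminus X$. Its left side is at least $|B\cap\Omega_\theta\setminus\mathbb H|-\sum_n|X_n(B)\cap\Omega_\theta|$. On its right side,
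$$
h_n(B\setminus X\setminus\mathbb H)\le g_n(B)-\frac{|X_n(B)|}t,\qquad
h_m(B\setminus X\setminus\mathbb H\setminus\Omega_\theta)\ge g_m(B\setminus\mathbb H)-\frac{|X|+L}t .
$$
Since $|X|\le\sum_n|X_n(B)|$, inequality (6) follows. ∎

We will weight each bit according to its caching probability $p$. Define the nonincreasing function
$$
w(p)=\frac{N}{(N-\bar r)^2}\Big(N-\frac{\bar r^2}{1-p}\Big)^+\quad(0\le p<1),\qquad w(1)=0,
$$
and let $w_0=w(0)$. For all $p\in[0,1]$,
$$
(1-p)w(p)\ge\frac{N\big(N(1-p)-\bar r^2\big)}{(N-\bar r)^2}. \tag{7}
$$
The right side is the tangent to $D_\circ$ at $r$.

**Lemma 5 (Weights).** *We have $1\le w_0\le\frac N{N-1}$. Let $0\le s\le N-1$ be an integer, and put $\ell=N-s$ and $z=s(w_0-1)\in[0,1]$. If $s=0$, or if $r\ge1/\sqrt{3N}$, then*
$$
(w(p)-z)^+\Big(1-\frac{1-p}\ell\Big)\le1-z\qquad\text{for all }p\in[0,1]. \tag{8}
$$

**Proof:** Let $\alpha=N-\bar r$. The bounds on $w_0$ follow from
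$$
\alpha^2(w_0-1)=2N\bar r-(N+1)\bar r^2\ge0,\qquad \alpha^2-(N-1)(N-\bar r^2)=Nr^2\ge0 .
$$
Inequality (8) is trivial if $w(p)\le z$. Otherwise, put $y=1-p>0$. After multiplication by $\alpha^2$, inequality (8) becomes
$$
\bar r\Big(2N+\frac{s\bar r}\ell\Big)\le\frac{N\bar r^2}y+\frac{y(N^2-z\alpha^2)}\ell .
$$
Here $N^2-z\alpha^2>0$. By the AM–GM inequality, it suffices to show that the following quantity is nonnegative:
$$
4N(N^2-z\alpha^2)-\ell\Big(2N+\frac{s\bar r}\ell\Big)^2=4Ns\Big(Nr^2-r\bar r-\frac{s\bar r^2}{4N\ell}\Big).
$$
It vanishes when $s=0$. In general, $s\le N\ell$ and $r\bar r+\bar r^2/4=(1-r)(1+3r)/4\le\frac13$. The quantity is therefore nonnegative when $Nr^2\ge\frac13$. ∎

### 5.3 Proof of Theorem 3

Theorem 1 gives both upper bounds. We prove the two lower bounds together. Fix $0<\eta<1$.

**Step 1: Heavy and light databases.** For a constant $\Gamma$, call database $n$ *heavy* if the realized values $(j,q)$ of $(\mathbb H,Q_n)$ satisfy
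$$\Pr(\mathbb H=j\mid Q_n=q)>\Gamma\mu(j).$$
Otherwise call it *light*. We choose $\Gamma$, independently of $K$ and $L$, and an event $\mathcal E$ such that
$$
\Pr(\mathcal E)\ge1-\eta,\qquad \mathbb E\big[\Delta_n\mathbf 1_{\mathcal E}\mathbf 1\{n\text{ heavy}\}\big]\le\eta\,\mathbb Ea_n\quad(n\in[N]). \tag{9}
$$

In case (a), let $\Gamma=2^{N(\Lambda+1)/\eta}$, and let $\mathcal E$ be the event that no database is heavy. The information density of $(\mathbb H,Q_n)$ has mean at most $\Lambda$. Its negative part has mean at most $\max_{0<\rho<1}\rho\log(1/\rho)<1$. By Markov's inequality, each database is heavy with probability at most $(\Lambda+1)/\log\Gamma=\eta/N$. This gives (9).

In case (b), let $\Gamma=\gamma/\eta^2$ and $\mathcal E=\{\mu(\mathbb H)\ge\eta/(\gamma K)\}$. There are at most $\gamma K$ states, so $\Pr(\mathcal E)\ge1-\eta$. Given $Q_n=q$, a state that satisfies $\mathcal E$ and makes $n$ heavy has conditional probability above $1/(\eta K)$. There are at most $\eta K$ such states, so Lemma 2 gives (9).

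**Step 2: The weighted number of desired bits.** Apply Lemma 3 with
$$\xi=\frac{\eta^2}\Gamma,\qquad\varepsilon(M)=\frac{\eta^2}{\Gamma NM^2},$$
and use $t=\eta K/M$ in Lemma 4. Let $c$ be the cell of $\mathcal P$ that contains $\mathbb H$. Define
$$
p_b=\Pr(b\in\mathbb H\mid c),\qquad G(c)=\Big\{b:\ \mathbb E_\mu\big[|f_b^{\mathcal P'}-f_b^{\mathcal P}|\,\big|\,c\big]\le\eta/\Gamma\Big\},
$$
$$
\Phi=\sum_{b\in G(c)\cap\Omega_\theta\setminus\mathbb H}w(p_b).
$$
Since $\theta$ is uniform and independent of $\mathbb H$, inequality (7) and the cache size constraint give
$$
\mathbb E\sum_{b\in\Omega_\theta\setminus\mathbb H}w(p_b)=\frac1K\sum_{b\in\Omega}\mathbb E\big[(1-p_b)w(p_b)\big]\ge LD_\circ(r).
$$
The same independence, together with (4) and Markov's inequality, gives $\mathbb E|\Omega_\theta\setminus G(c)|\le\eta L$. As $w\le2$ and $\Pr(\mathcal E)\ge1-\eta$, we obtain
$$
\mathbb E[\Phi\mathbf 1_{\mathcal E}]\ge LD_\circ(r)-4\eta L. \tag{10}
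$$

**Step 3: A pointwise upper bound on $\Phi$.** Order $G(c)$ by increasing $p_b$, breaking ties by a fixed rule. Let $x_{n,b}$ be the increments of $g_n$ in this order. They depend only on $(Q_n,c)$ and satisfy
$$
0\le x_{n,b}\le\frac1t,\qquad\sum_{b\in G(c)}x_{n,b}\le a_n. \tag{11}
$$
The sets $B_u=\{b\in G(c):w(p_b)>u\}$ are initial segments, and
$$\Phi=\int_0^{w_0}|B_u\cap\Omega_\theta\setminus\mathbb H|\,du.$$

Let $s$ be the number of heavy databases. When $s<N$, define $\ell$ and $z$ as in Lemma 5. Put
$$
Y_n=\int_0^{w_0}|X_n(B_u)\cap\Omega_\theta|\,du,
$$
and, for light $n$,
$$
R_n=\frac1\ell\sum_{b\in G(c)}x_{n,b}\,(w(p_b)-z)^+\big(f_b(\mathbb H)-p_b\big).
$$
We claim that, on $\mathcal E$,
$$
\Phi\le\sum_na_n+\sum_{n\text{ heavy}}\Delta_n+\sum_{n\text{ light}}R_n+\sum_nY_n+\frac{2L}t+2\delta. \tag{12}
$$

If $s=N$, this follows from $\Phi\le\frac N{N-1}|\Omega_\theta\setminus\mathbb H|$ and the average of (3) over $m$.

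Suppose that $s<N$, and split the integral for $\Phi$ at $z$. The part below $z$ is at most $z|\Omega_\theta\setminus\mathbb H|$. Summing (3) over the heavy $m$ with weight $w_0-1\le1$ gives
$$
z|\Omega_\theta\setminus\mathbb H|\le z\sum_na_n-(w_0-1)\sum_{n\text{ heavy}}a_n+\sum_{n\text{ heavy}}\Delta_n+z\delta. \tag{13}
$$

For the part above $z$, apply (6) to $B_u$, average over the light $m$, and integrate over $u\in[z,w_0]$. The terms involving $g_n$ contribute at most $(w_0-z)a_n$ when $n$ is heavy. When $n$ is light, by (2) they contribute
$$
\begin{aligned}
\int_z^{w_0}\Big[g_n(B_u)-\frac1\ell g_n(B_u\setminus\mathbb H)\Big]du
&\le\sum_{b\in G(c)}x_{n,b}(w(p_b)-z)^+\Big(1-\frac{1-f_b(\mathbb H)}\ell\Big)\\
&\le(1-z)a_n+R_n .
\end{aligned}
$$
The last step uses (8) and (11). Inequality (8) applies in case (a) because $s=0$ on $\mathcal E$, and in case (b) because $r\ge1/\sqrt{3N}$. The remaining terms of (6) contribute at most $\sum_nY_n+(w_0-z)(L/t+\delta)$.

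Now add (13). The coefficient of $a_n$ is $z+(1-z)=1$ for a light database, and $z-(w_0-1)+(w_0-z)=1$ for a heavy one. This proves (12).

**Step 4: The error terms.** Condition on $Q_n=q$. By privacy, $\theta$ remains uniform. For each fixed cell and each $u$, the set $X_n(B_u)$ is then a fixed set of size at most $ta_n$. Bounding $Y_n$ by the sum of its values over all $M$ cells gives
$$
\mathbb E[Y_n\mid Q_n=q]\le\frac{2Mta_n}K=2\eta a_n. \tag{14}
$$

For a cell $c$, an integer $0\le s<N$ and a state $j$, define
$$
\varphi_{c,s}(j)=\mathbf 1\{j\in c\}\,\frac{\Pr(\mathbb H=j,\ \mathcal E,\ n\text{ light, exactly }s\text{ heavy}\mid Q_n=q)}{\Gamma\mu(j)} .
$$
By the definition of a light database, $\sum_s\varphi_{c,s}\le\mathbf 1_c$. In $R_n$, the coefficient $\beta_{b,c,s}$ of $f_b-p_b$ depends only on $(q,c,s)$ and lies in $[0,2x_{n,b}]$. Thus
$$
\mathbb E\big[R_n\mathbf 1_{\mathcal E}\mathbf 1\{n\text{ light}\}\,\big|\,Q_n=q\big]
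=\Gamma\sum_{c,s}\sum_{b\in G(c)}\beta_{b,c,s}\,\mathbb E_\mu\big[(f_b-f_b^{\mathcal P})\varphi_{c,s}\big].
$$
Write $f_b-f_b^{\mathcal P}=(f_b^{\mathcal P'}-f_b^{\mathcal P})+(f_b-f_b^{\mathcal P'})$. By the definition of $G(c)$ and (11), the first part contributes at most
$$2\Gamma\sum_c\mu(c)\frac\eta\Gamma a_n=2\eta a_n.$$
By (5) and (11), the second part contributes at most
$$\Gamma\cdot MN\cdot\frac2t\cdot KL\,\varepsilon(M)=2\eta L.$$
Hence
$$
\mathbb E\big[R_n\mathbf 1_{\mathcal E}\mathbf 1\{n\text{ light}\}\big]\le2\eta\,\mathbb Ea_n+2\eta L. \tag{15}
$$

**Step 5: Conclusion.** Multiply (12) by $\mathbf 1_{\mathcal E}$, take expectations, and use (9), (10), (14) and (15). We obtain
$$
(1+5\eta)\frac DL\ge D_\circ(r)-(2N+4)\eta-\frac{2M_0}{\eta K}-\frac{2\,\mathbb E\delta}L .
$$
The constant $M_0$ does not depend on $K$, $L$ or the scheme. Let $L\to\infty$, then $K\to\infty$, and finally $\eta\to0$. ∎

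### 5.4 Converse for Theorem 4(b)

Here $\delta=0$ and $D=\bar rL=NrL$. For every $m$, Lemma 1 gives
$$
\bar rL\le|\Omega_\theta\setminus\mathbb H|\le\sum_nh_n(\Omega\setminus\mathbb H)-h_m(\Omega\setminus\mathbb H\setminus\Omega_\theta)\le\sum_na_n .
$$
The two ends have the same expectation. In every realization of positive probability, we therefore have
$$
|\Omega_\theta\setminus\mathbb H|=\sum_na_n=NrL,\qquad h_n(\Omega\setminus\mathbb H)=a_n,\qquad h_n(\Omega\setminus\mathbb H\setminus\Omega_\theta)=0 .
$$

Let $F_{0,k}=\mathbb H\cap\Omega_k$. For $n\in[N]$, let $F_{n,k}=\{b\in\Omega_k:h_n(\{b\})>0\}$. This is the set of positions of $W_k$ on which $A_n$ depends, and it is a function of $Q_n$. The last equality above shows that $F_{n,k}\subseteq F_{0,k}$ for $k\ne\theta$. Subadditivity and $h_n(\{b\})\le1$ then give $a_n\le|F_{n,\theta}\setminus\mathbb H|$.

By privacy, every value of $Q_n$ occurs with every demand. Considering a demand other than $k$ gives $|F_{n,k}|\le rL$ for all $k$. Since $\sum_na_n=NrL$, it follows that $|F_{n,\theta}|=rL$ and $F_{n,\theta}\cap\mathbb H=\emptyset$. Considering the demand $k$ now gives $|F_{n,k}|=rL$ for all $k$. Thus $F_{n,k}=F_{0,k}$ for $k\ne\theta$.

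Every missing desired bit must affect some answer, so $F_{0,\theta},\dots,F_{N,\theta}$ partition $\Omega_\theta$. The $N+1$ tuples $(F_{i,k})_{k\in[K]}$, $0\le i\le N$, therefore agree outside coordinate $\theta$ and are pairwise distinct in that coordinate.

Let $F=(F_1,\dots,F_K)$ be one of these tuples, chosen uniformly, and let $F_{-k}$ omit coordinate $k$. The law of $F$ does not depend on $\theta$. Given $\theta=k$, the tuple $F_{-k}$ is a function of $\mathcal T$, while $F_k$ is uniform on $N+1$ values given $\mathcal T$. Hence $H(F_k\mid F_{-k})\ge\log(N+1)$ for every $k$. Also, given $\theta=k$, the tuple $F_{-k}$ lists the parts of $\mathbb H\setminus\Omega_k$. The chain rule gives
$$
H(\mathbb H\setminus\Omega_k)=H(F_{-k})\ge\sum_{k'\ne k}H(F_{k'}\mid F_{-k'})\ge(K-1)\log(N+1).
$$
There are thus at least $(N+1)^{K-1}$ states. Finally, $(Q_n,\theta)$ determines $\mathbb H\setminus\Omega_\theta$, so
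$$I(\mathbb H;Q_n)\ge I(\mathbb H;Q_n\mid\theta)-\log K\ge(K-1)\log(N+1)-\log K.\qquad\blacksquare$$

## 6 Conclusion

We studied how the unawareness gain in PIR with uncoded prefetching depends on the number of possible caches and on what the queries reveal about them. As $K\to\infty$, the optimal cost under any fixed bound on the leakage is $\frac{N(1-r)}{N-1+r}$. This cost is attained with $K$ states and no leakage. For $r\ge1/\sqrt{3N}$, it remains asymptotically optimal with $O(K)$ states and unrestricted leakage. With $o(K)$ states the gain vanishes, while for $r>\frac1{N+1}$ quasi-polynomially many states give the cost $1-r$.

Several cases remain open. We do not know whether Theorem 3(b) holds for all $r<1/\sqrt{3N}$. That restriction enters only through Lemma 5, when heavy and light databases occur in the same retrieval. We have not determined the cost when $J/K$ tends to a constant in $(0,1)$, or the smallest growth of $J$ that improves on $D_\circ$. For $r<\frac1{N+1}$, we also do not know whether subexponentially many states can approach the full gain in (1).
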